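# Refusals Matter: The Approximation Threshold of Non-adaptive Influence Maximization with Limited Access under Regular Acceptance Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** A company with access to only a few users can offer them discounts, recruit those who accept, and then offer discounts to their friends. Feng et al. formulated this two-stage problem, proved it NP-hard, and proposed a coordinate descent method with no approximation guarantee.

We determine its approximability for every fixed finite family of regular acceptance curves, a class that includes all curves with increasing hazard rate. We assume that each budget covers one full discount. The threshold is a constant $\rho$ given by a variational formula over chains of backup agents. A randomized polynomial-time algorithm attains $\rho-\varepsilon$, and $\rho+\varepsilon$ is NP-hard. For the curve $2c-c^2$ we prove $0.64\le\rho<0.668$, so the threshold exceeds $1-1/e$. For every regular family $\rho<0.848$, although with full access the achievable ratio can be arbitrarily close to 1. Without regularity we attain $1-e^{-(1-1/e)}-\varepsilon\approx0.469$, which is optimal whenever some curve satisfies $p(c)\le c$.

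## 1 Introduction

Viral marketing needs influential seeds, and a merchant's customer list seldom contains them. The friends of those customers are better candidates. Feng et al. [1] therefore split a campaign into two stages. Discounts first recruit agents from the accessible users, and further discounts turn friends of the agents into seeds. In both stages, user $u$ accepts discount $c$ with probability $p_u(c)$.

In their non-adaptive problem (NIM), each stage makes all its offers at once. They leave open how to improve on the allocation found by coordinate descent. To our knowledge, no approximation ratio was known for NIM. We ask for the best possible ratio, and how it depends on the way users respond to discounts. There are three obstacles.

**Recourse.** Stage 2 sees who refused and can send in a backup for each missing agent. The value of a set of agents is not submodular.

**Hard budgets.** The set of agents is random, but both budgets must hold in every outcome.

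**Hardness under refusals.** A hard instance must let a planted solution repair its own refusals. It must not let an algorithm use the same backups to repair a poor choice of agents.

Our contributions are as follows. They concern a fixed finite family $\mathcal P$ of curves and budgets at least 1.

- For regular $\mathcal P$, we capture both stages in one concave program. We show that the worst recourse for this program is a fixed priority order on agents, which defines a constant $\rho(\mathcal P)$. Rounding gives the ratio $\rho(\mathcal P)-\varepsilon$ (Theorem 1). Neighborhoods may overlap, and the optimum may distribute its second budget freely.
- Without regularity, we obtain $\rho_*-\varepsilon$, where $\rho_*=1-e^{-(1-1/e)}$ (Theorem 2).
- For every $\mathcal P$, the ratio $\rho(\mathcal P)+\varepsilon$ is NP-hard (Theorem 3). This settles the approximability of NIM for regular curves.
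- We evaluate or bound the threshold for concrete curves. For every regular family, limited access is strictly harder than full access (Theorem 4).

Section 2 reviews earlier work. Sections 3 and 4 give the model and the problem. Sections 5–7 present the algorithm, the hardness result and the values of the threshold. Section 8 concludes. All proofs are in the supplementary material.

## 2 Related Work

Kempe et al. [2] obtained the ratio $1-1/e-\varepsilon$ for influence maximization, which is optimal by Feige's theorem [3]. Yang et al. [4] studied fractional discounts. Chen et al. [5] gave scalable algorithms with ratio $1-1/e-\varepsilon$ for responses with diminishing returns. These works have a single stage.

Seeman and Singer [6] introduced two-stage seeding. In their model recruitment is certain and friends appear at random. Badanidiyuru et al. [7] achieved $(1-1/e)^2$ for unit costs. For knapsack costs, Rubinstein et al. [8] gave a constant ratio and proved hardness beyond $\rho_*$. Cellinese et al. [9] obtained $\rho_*/2-\varepsilon$ for a deterministic generalization. Feng et al. [1] state a ratio tending to $\rho_*$ for their sequential problem, in which each agent brings a prescribed share of the second budget.

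We borrow several ideas. Poisson rounding makes coverage concave, as shown by Dughmi et al. [10], and a related convex program appears in [7]. Karimi et al. [11] optimize concave surrogates of influence by stochastic gradients. Barman et al. [12] prove tight Poisson-type thresholds for one-stage concave coverage. Our reduction starts from Feige's set systems [3], and layered coverage reductions occur in [8], [13].

What is new here is the treatment of recourse after random refusals: its reduction to chains, and a hard instance for every chain.

## 3 Model

Let $G(V,E)$ be a directed network with $n$ users. Let $I(T)$ be the expected spread of a seed set $T$, seeds included, in the independent cascade model. A random reverse reachable set $R$ can be sampled efficiently and satisfies [14]

$$I(T)=n\Pr[R\cap T\ne\emptyset].$$

The accessible users form a set $X$. For $S\subseteq X$, let $N(S)$ be the out-neighbors of $S$ outside $X$. We assume $N(X)\neq\emptyset$.

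As in [1], a *curve* is a nondecreasing, continuously differentiable $p:[0,1]\to[0,1]$ with $p(0)=0$ and $p(1)=1$. Users decide independently. Each has a curve from a fixed finite family $\mathcal P$ of efficiently computable curves. Let $L$ bound their derivatives.

**Definition 1 (Regularity).** A curve is *regular* if $1-p(\lambda c)\ge(1-p(c))^\lambda$ for all $c\in[0,1]$ and $\lambda\in(0,1]$.

This is the "increasing failure rate average" condition of reliability theory [15]. It holds whenever $\log(1-p)$ is concave. In particular, it holds for $c^2$, $c$ and $2c-c^2$, the three curves in the experiments of [1].

| Notation | Definition |
|---|---|
| $h_p$ | $\sup_{c>0}p(c)/c$, which lies in $[1,L]$ |
| $\varphi_p(x)$ | the normalized curve $p(\min\{1,x/h_p\})$ |
| $h_u,\ \varphi_u$ | these quantities for the curve of user $u$ |
| $\Phi(x)$ | $\max_{p\in\mathcal P}\varphi_p(x)$, which is at most $\min\{1,x\}$ |
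| $\kappa(x,z)$ | $x(1-e^{-z/x})$, with $\kappa(0,z)=0$ |

The function $\kappa$ is the perspective of $1-e^{-z}$, so it is jointly concave. It is nondecreasing and 1-Lipschitz in each variable.

## 4 Problem Formulation

### 4.1 Non-adaptive Case

Stage 1 chooses discounts $C_1\in[0,1]^X$ of total at most $B_1$. The users who accept form the set $S$ of agents. Stage 2 observes $S$ and chooses $C_2\in[0,1]^{N(S)}$ of total at most $B_2$. The friends who accept form the seed set $T$. An offer is charged whether or not it is accepted. Thus

$$g(S)=\max_{C_2}\mathbb E\,I(T),\qquad \mathrm{OPT}=\max_{C_1}\mathbb E\,g(S).$$

We assume $B_1,B_2\ge1$, so $\mathrm{OPT}\ge1$. We may also assume $B_1,B_2\le n$. An algorithm must compute both stages in polynomial time and always respect both budgets. Its ratio compares its expected spread with $\mathrm{OPT}$. We fix $0<\varepsilon<1/4$ and absorb inverse-polynomial numerical errors in $\varepsilon$.

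### 4.2 The Threshold

**Definition 2 (Chain).** A *chain* is a finite sequence of links $(p_i,x_i,y_i)$, $1\le i\le m$, with $p_i\in\mathcal P$, $0<x_i\le h_{p_i}$ and $y_i\ge0$. Put

$$\pi_i=\varphi_{p_i}(x_i)\prod_{j<i}\bigl(1-\varphi_{p_j}(x_j)\bigr),\qquad W=\sum_i\pi_i\Phi(y_i),\qquad \Lambda=\sum_i\kappa(x_i,\pi_iy_i).$$

The threshold and its one-stage counterpart are

$$\boxed{\rho(\mathcal P)=\inf_{\text{chains with }W>0}\frac{1-e^{-\Lambda}}{W}},\qquad \rho_1(\mathcal P)=\inf_{\Phi(y)>0}\frac{1-e^{-y}}{\Phi(y)}.$$

A chain is a plan for influencing one target. Candidate $i$ is offered the normalized discount $x_i$. If she is the first in the list to accept, which has probability $\pi_i$, her friend is offered $y_i$. The plan succeeds with probability $W$. The numerator is the success probability when the same expected spending is scattered by Poisson sampling in both stages.

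## 5 Non-adaptive Influence Maximization

### 5.1 Properties of NIM

Regularity enters the algorithm through two facts.

**Lemma 1.** *Let $\mathcal P$ be regular.*

*(a) For all $y_v\ge0$, we have $1-\prod_v(1-\varphi_v(y_v))\le\Phi(\sum_vy_v)$.*

*(b) For every user $u$ and $x\ge0$, one can sample a discount of mean at most $x/((1-\varepsilon)h_u)$ that $u$ accepts with overall probability at least $1-e^{-x}$.*

The next lemma shows that chains control every form of recourse. It does not need regularity.

**Lemma 2.** *Let each user $u$ join $S$ independently with probability $\varphi_u(x_u)$, where $0\le x_u\le h_u$. Let $Y_u\ge0$ be any function of $S$ that vanishes when $u\notin S$. Then*

$$1-\exp\Bigl(-\sum_u\kappa(x_u,\mathbb EY_u)\Bigr)\ \ge\ \rho\;\mathbb E\,\Phi\Bigl(\sum_uY_u\Bigr).$$

Introduce variables $x_u\ge0$ for $u\in X$ and $z_{uv}\ge0$ for $v\in N(u)$. Write $z_u(R)=\sum_{v\in R\cap N(u)}z_{uv}$ and $b_u=\sum_vz_{uv}/h_v$. Our program is

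$$\max\ F(x,z)=n\,\mathbb E_R\Bigl[1-\exp\Bigl(-\sum_u\kappa(x_u,z_u(R))\Bigr)\Bigr]\quad\text{s.t.}\quad\sum_u\frac{x_u}{h_u}\le B_1,\quad\sum_ub_u\le B_2.\tag{1}$$

**Lemma 3.** *Program (1) can be solved in polynomial time to expected additive error $\varepsilon$. If $\mathcal P$ is regular, its value is at least $\rho\cdot\mathrm{OPT}$.*

### 5.2 Poisson Allocation

Suppose first that $B_1,B_2\ge\varepsilon^{-4}$. For a set $U$ of reachable users, let

$$\Gamma(U)=\max\Bigl\{n\,\mathbb E_R\bigl[1-e^{-\sum_{v\in R\cap U}y_v}\bigr]\ :\ y\ge0,\ \sum_{v\in U}y_v/h_v\le B_2\Bigr\}.\tag{2}$$

> **Algorithm 1: Trigger$(U)$**
> 1. Solve (2), obtaining $y$.
> 2. For each $v\in U$, independently draw the discount of Lemma 1(b) with parameter $(1-3\varepsilon)y_v$.
> 3. Make these offers if they total at most $B_2$. Otherwise make none.

> **Algorithm 2: Two-Stage Allocation**
> 1. Solve (1), obtaining $(x,z)$.
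> 2. Set $r_u=b_u/(\varepsilon^3B_2)$. Replace $(x,z)$ by $(1-4\varepsilon)(x+r,z)$.
> 3. For each $u\in X$, independently draw the discount of Lemma 1(b) with parameter $x_u$.
> 4. Make these offers if they total at most $B_1$. Otherwise make none.
> 5. Observe $S$ and run Trigger$(N(S))$.

Step 2 prevents a rarely recruited agent from demanding much of $B_2$. The following lemma bounds the loss from withholding offers.

**Lemma 4.** *Consider independent pairs $(a_j,E_j)$, each consisting of a random cost $a_j\in[0,\varepsilon^3B]$ and an event $E_j$. If the expected total cost is at most $(1-2\varepsilon)B$, then*

$$\Pr\Bigl[\bigcup_jE_j\ \text{ and }\ \sum_ja_j>B\Bigr]\le2\varepsilon\Pr\Bigl[\bigcup_jE_j\Bigr].$$

*The same holds when the pairs are the marked points of a finite Poisson process.*

**Lemma 5.** *For regular $\mathcal P$ and $B_2\ge\varepsilon^{-4}$, Trigger$(U)$ has expected spread at least $(1-O(\varepsilon))\Gamma(U)$. Moreover, $\Gamma(U)$ is at least $\rho_1$ times the spread of the best allocation on $U$.*

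**Lemma 6.** *Let $B_1,B_2\ge\varepsilon^{-4}$. Suppose that $b_u\le\varepsilon^3B_2x_u$ for all $u$, and $\sum_ub_u\le(1-2\varepsilon)B_2$. Draw independent first-stage discounts of total mean at most $(1-2\varepsilon)B_1$, such that $u$ accepts with overall probability at least $1-e^{-x_u}$. Withhold them if they exceed $B_1$. Then*

$$\mathbb E\,\Gamma(N(S))\ge(1-4\varepsilon)F(x,z).$$

### 5.3 Small Budgets and Performance Guarantees

A stage with a bounded budget can be handled by enumeration.

**Lemma 7.** *Let $\psi$ be a monotone subadditive set function with $\psi(\emptyset)=0$. Let $\Psi(C)$ be its expectation on the users who accept allocation $C$, and let $\Psi^*$ be the maximum under a budget $B\ge1$. Then*

$$|\Psi(C)-\Psi(C')|\le L\Psi^*\|C-C'\|_1.\tag{3}$$

*For every $B_0$ there is an integer $J=J(B_0,\varepsilon,\mathcal P)$ such that, if $B\le B_0$, some feasible allocation in multiples of $1/J$ has value at least $(1-\varepsilon)\Psi^*$.*

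**Theorem 1.** *For every fixed finite family $\mathcal P$ of regular curves and fixed $\varepsilon>0$, NIM with $B_1,B_2\ge1$ has a randomized polynomial-time algorithm with ratio $\rho(\mathcal P)-\varepsilon$.*

**Theorem 2.** *For every fixed finite family of curves, regular or not, and fixed $\varepsilon>0$, NIM with $B_1,B_2\ge1$ has such an algorithm with ratio $\rho_*-\varepsilon$.*

Both guarantees extend to the unified budget raised in [1], measured against the best split with $B_1,B_2\ge1$. Following the grid search suggested there, try $B_1=1,1+\varepsilon/L,1+2\varepsilon/L,\dots$ and choose by simulation. By (3), rounding the best $B_1$ down loses at most an $\varepsilon$ fraction.

## 6 Hardness of Approximation

### 6.1 Construction

We use the following form of Feige's construction [3].

**Lemma 8.** *For every $\eta>0$, given a set system and an integer $k$, it is NP-hard to distinguish two cases.*

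- *YES: some $k$ sets, called planted, partition the universe.*
- *NO: for all numbers $\sigma_A\in[0,1]$ indexed by the sets, a uniform element $e$ satisfies*

$$\mathbb E_e\prod_{A\ni e}(1-\sigma_A)\ \ge\ \exp\Bigl(-\frac1k\sum_A\sigma_A\Bigr)-\eta.\tag{4}$$

*The disjoint union of $a$ copies has the same properties with parameter $ak$.*

Fix a chain in which all $\pi_i$ and $y_i$ are positive. Let $p_i'\in\mathcal P$ attain $\Phi(y_i)$, and write $h_i=h_{p_i}$ and $h_i'=h_{p_i'}$. Let $\alpha_i+\beta_i\tau$ be the tangent to $1-e^{-\tau}$ at $\tau=\pi_iy_i/x_i$. Then $\alpha_i,\beta_i>0$, and

$$1-e^{-\tau}\le\alpha_i+\beta_i\tau\quad\text{for all }\tau\ge0.\tag{5}$$

Equality at the point of tangency gives $\Lambda=\Lambda_1+\Lambda_2$, where $\Lambda_1=\sum_i\alpha_ix_i$ and $\Lambda_2=\sum_i\beta_i\pi_iy_i$.

Let $M\ge m/\eta$ be a large constant. For each $i$, use copies of the system in Lemma 8 to form an *outer* system with parameter $k_i$ and an *inner* system with parameter $\ell_i$, where

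$$k_i=k\lceil M\alpha_ih_i\rceil,\qquad \ell_i=k\lceil M\beta_ih_i'\rceil\,k_{i+1}\cdots k_m.$$

With $K=k\,k_1\cdots k_m$, we have

$$k_1\cdots k_i\,\ell_i=K\lceil M\beta_ih_i'\rceil.\tag{6}$$

The network has three layers, and every edge has probability 1.

- **Accessible users.** Each set $A_i$ of outer system $i$ is a user of class $i$, with curve $p_i$.
- **Friends.** A friend of class $i$ is a tuple $(A_1,\dots,A_i,H)$, where $A_j$ is a set of outer system $j$ and $H$ is a set of inner system $i$. She has curve $p_i'$. Her only in-neighbor is $A_i$.
- **Followers.** A follower is a tuple $(e_1,\dots,e_m,e_1',\dots,e_m')$, with one element from each outer and each inner universe. The friend $(A_1,\dots,A_i,H)$ points to it when $e_j\in A_j$ for all $j\le i$ and $e_i'\in H$.

Replicate the followers equally until the other users number at most $\eta$ times the followers. Set

$$B_1=k\lceil M(\Lambda_1+\eta)\rceil,\qquad B_2=K\lceil M(\Lambda_2+\eta)\rceil.$$

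Since $m$ and $M$ are constants, the instance has polynomial size.

### 6.2 Gap Analysis

A friend can be aimed at the territory of named earlier candidates. This suffices to replace planted candidates who refuse. Lemma 10 shows that it does not help to reach the gaps between badly chosen agents.

**Lemma 9.** *If $M$ is large enough in terms of the chain and $\eta$, then in the YES case some strategy influences an expected fraction at least $W-\eta$ of the followers.*

**Lemma 10.** *In the NO case, every strategy influences an expected fraction at most $1-e^{-\Lambda}+(2m+4)\eta$ of the followers.*

**Theorem 3.** *For every fixed finite family $\mathcal P$ of curves and every $\varepsilon>0$, it is NP-hard to approximate $\mathrm{OPT}$ within $\rho(\mathcal P)+\varepsilon$. No randomized polynomial-time algorithm attains this ratio unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

## 7 Values of the Threshold

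For regular curves, Lemmas 5 and 7 with $U=V$ give the ratio $\rho_1-\varepsilon$ for the one-stage problem with full access. We compare this with $\rho$.

**Theorem 4.** *Let $\mathcal P$ be a finite family of curves.*

*(a) We have $\rho_*\le1-e^{-\rho_1}\le\rho<\rho_1$.*

*(b) If some $p\in\mathcal P$ satisfies $p(c)\le c$ for all $c$, then $\rho=\rho_*$.*

*(c) If $\mathcal P$ is regular, then $\rho<0.848$. In contrast, the regular family $\{1-(1-c)^j\}$ has $\rho_1\ge j/(j+1)$ for every integer $j\geq1$.*

*(d) For $\mathcal P=\{2c-c^2\}$, we have $0.64\le\rho<0.668$.*

| Curves | Full access, achievable up to $\varepsilon$ | Limited access, threshold |
|---|---|---|
| $\{c\}$, $\{c^2\}$ or $\{c^2,\ c,\ 2c-c^2\}$ | $0.632\ldots$ | $0.4685\ldots$ |
| $\{2c-c^2\}$ | $0.8279\ldots$ | in $[0.64,\ 0.668)$ |
| $\{1-(1-c)^j\}$ | at least $j/(j+1)$ | below $0.848$ |

The curve in the second row is the one that [1] assigns to 85% of users. If all users have it, the two-stage problem admits a better ratio than classical influence maximization.

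## 8 Conclusion and Future Work

For every finite family of regular curves, the approximation threshold of NIM is the worst ratio of a chain of backup agents.

Three questions remain. For non-regular families we only place the threshold between $\rho_*$ and $\rho(\mathcal P)$. Our hard instances are directed and have $B_2$ much larger than $B_1$, so undirected networks, comparable budgets or a unified budget may allow better ratios. Finally, we do not treat the sequential problem of [1], which has refunds and diffusion feedback.

## References

[1] C. Feng, L. Fu, B. Jiang, H. Zhang, X. Wang, F. Tang, G. Chen. Neighborhood matters: Influence maximization in social networks with limited access. arXiv:2010.01331.

[2] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. KDD 2003.

[3] U. Feige. A threshold of ln n for approximating set cover. J. ACM, 1998.

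[4] Y. Yang, X. Mao, J. Pei, X. He. Continuous influence maximization: What discounts should we offer to social network users? SIGMOD 2016.

[5] W. Chen, R. Wu, Z. Yu. Scalable lattice influence maximization. arXiv:1802.04555.

[6] L. Seeman, Y. Singer. Adaptive seeding in social networks. FOCS 2013.

[7] A. Badanidiyuru, C. Papadimitriou, A. Rubinstein, L. Seeman, Y. Singer. Locally adaptive optimization: Adaptive seeding for monotone submodular functions. SODA 2016.

[8] A. Rubinstein, L. Seeman, Y. Singer. Approximability of adaptive seeding under knapsack constraints. EC 2015.

[9] F. Cellinese, G. D'Angelo, G. Monaco, Y. Velaj. Generalized budgeted submodular set function maximization. MFCS 2018.

[10] S. Dughmi, T. Roughgarden, Q. Yan. From convex optimization to randomized mechanisms. STOC 2011.

[11] M. Karimi, M. Lucic, H. Hassani, A. Krause. Stochastic submodular maximization: The case of coverage functions. NIPS 2017.

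[12] S. Barman, O. Fawzi, P. Fermé. Tight approximation guarantees for concave coverage problems. arXiv:2010.00970.

[13] R. Krishnaswamy, M. Sviridenko. Inapproximability of the multi-level uncapacitated facility location problem. SODA 2012.

[14] C. Borgs, M. Brautbar, J. Chayes, B. Lucier. Maximizing social influence in nearly optimal time. SODA 2014.

[15] R. Barlow, F. Proschan. *Statistical Theory of Reliability and Life Testing.* 1975.

[16] A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. SIAM J. Optim., 2009.

[17] R. Raz. A parallel repetition theorem. SIAM J. Comput., 1998.

# Supplementary Material: Missing Proofs

### S.1 Proof of Lemma 1

(a) The inequality in Definition 1 also holds for $\varphi_v$ on $[0,\infty)$, since its right side is zero beyond $h_v$. Put $Y=\sum_vy_v$. For $y_v>0$ we get $1-\varphi_v(y_v)\ge(1-\Phi(Y))^{y_v/Y}$. Multiply over $v$.

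(b) Fix a rational $d\in(0,1]$ with $p_u(d)\ge(1-\varepsilon)h_ud$. Draw a Poisson variable $Z$ of mean $x/p_u(d)$ and offer $\min\{1,Zd\}$. The mean of this offer is as claimed. By regularity, it is refused with probability at most $\mathbb E(1-p_u(d))^Z=e^{-x}$. ∎

### S.2 Proof of Lemma 2

Discard users with $x_u=0$, who never accept. The function $\Xi(z)=1-\exp(-\sum_u\kappa(x_u,z_u))$ is smooth and concave. Let $\lambda$ be its gradient at $z=\mathbb EY$. All entries of $\lambda$ are positive.

Number the users so that $\lambda_1\le\lambda_2\le\cdots$. Let $y_i$ maximize $\rho\Phi(y)-\lambda_iy$ over $y\ge0$. This defines a chain. If $i$ is the first member of $S$, then

$$\rho\Phi\Bigl(\sum_uY_u\Bigr)-\lambda\cdot Y\ \le\ \rho\Phi\Bigl(\sum_uY_u\Bigr)-\lambda_i\sum_uY_u\ \le\ \rho\Phi(y_i)-\lambda_iy_i.$$

If $S$ is empty, the left side is zero. Take expectations and put $z_i'=\pi_iy_i$. Using $\rho W\le\Xi(z')$ and then concavity, we obtain

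$$\rho\,\mathbb E\,\Phi\Bigl(\sum_uY_u\Bigr)\le\rho W-\lambda\cdot(z'-z)\le\Xi(z')-\lambda\cdot(z'-z)\le\Xi(z).\qquad∎$$

### S.3 Proof of Lemma 3

The function $F$ is concave, because $\kappa$ is concave and $1-e^{-t}$ is concave and increasing. One sample of $R$ gives an unbiased supergradient with entries in $[0,n]$. The feasible polytope has polynomial diameter. Projected stochastic gradient ascent with averaging has expected error $O(\text{diameter}\cdot\text{gradient bound}/\sqrt{t})$ after $t$ steps [16]. This proves the first claim. The same method solves (2).

Take an optimal strategy and set $x_u=h_uc_u$. For each $S$, assign every friend in $N(S)$ to one adjacent agent in $S$. Let $Y_{uv}=h_vc_v(S)$ if $v$ is assigned to $u$, and $Y_{uv}=0$ otherwise. Set $z_{uv}=\mathbb EY_{uv}$. Then $(x,z)$ is feasible.

Fix $R$ and let $Y_u=\sum_{v\in R}Y_{uv}$. By Lemma 1(a), $R$ contains a seed with probability at most $\mathbb E\,\Phi(\sum_uY_u)$. Apply Lemma 2 and average over $R$. ∎

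### S.4 Proof of Lemma 4

The total cost, with or without a given term, has variance at most $\varepsilon^3B^2$. By Chebyshev's inequality, it exceeds $(1-\varepsilon)B$ with probability at most $\varepsilon$. Hence overflow has probability at most $\varepsilon$. Since $a_j\le\varepsilon B$, overflow together with $E_j$ has probability at most $\varepsilon\Pr[E_j]$.

Put $\mu=\sum_j\Pr[E_j]$. The probability in question is at most

$$\varepsilon\min\{1,\mu\}\le2\varepsilon(1-e^{-\mu})\le2\varepsilon\Pr\Bigl[\bigcup_jE_j\Bigr].$$

For a Poisson process, let $\mu$ be the expected number of points whose event occurs. The variance bound is unchanged. Given one point, the remaining points have the original law (Mecke's formula). So the same argument applies. ∎

### S.5 Proof of Lemma 5

Assume $U\neq\emptyset$, so that $\Gamma(U)\ge1-1/e$ and an additive error $\varepsilon$ is a relative error $O(\varepsilon)$. The drawn discounts have total mean at most $(1-3\varepsilon)B_2/(1-\varepsilon)\le(1-2\varepsilon)B_2$. Each is at most $1\le\varepsilon^3B_2$.

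Fix $R$ and put $Y=\sum_{v\in R\cap U}y_v$. If the offers were always made, $R$ would contain a seed with probability at least $1-e^{-(1-3\varepsilon)Y}\ge(1-3\varepsilon)(1-e^{-Y})$. By Lemma 4, withholding them loses at most a $2\varepsilon$ fraction. Average over $R$.

For the second claim, put $y_v=h_vc_v$ for an optimal allocation. Then use Lemma 1(a) and the definition of $\rho_1$. ∎

### S.6 Proof of Lemma 6

First let all drawn offers be made. Give $u$ a Poisson number $Z_u$ of *tokens*, with mean $x_u$. Since $u$ accepts with probability at least $\Pr[Z_u\ge1]$, we can couple the two so that $Z_u\ge1$ implies acceptance. We do this independently across users.

A token of $u$ gives credit $z_{uv}/x_u$ to each friend $v$, and has cost $b_u/x_u\le\varepsilon^3B_2$. Users with $x_u=0$ hold no tokens. The expected total cost of the tokens is at most $(1-2\varepsilon)B_2$.

Let $y_v$ be the total credit of $v$. Let $\mathcal E$ be the event that the offers total at most $B_1$ and the tokens cost at most $B_2$. On $\mathcal E$, the offers really are made and $y$ is feasible for $\Gamma(N(S))$.

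Fix $R$. Mark each token of $u$ *good* independently with probability $1-e^{-z_u(R)/x_u}$. Given the offers, decisions and tokens, a good token exists with probability $1-\exp(-\sum_{v\in R}y_v)$. Therefore

$$\mathbb E\,\Gamma(N(S))\ge n\,\mathbb E_R\Pr[\mathcal E\text{ and some token is good}].$$

The number of good tokens is Poisson with mean $\sum_u\kappa(x_u,z_u(R))$. So without $\mathcal E$ the right side would equal $F(x,z)$.

Apply Lemma 4 to the users, with their discounts as costs and the events "$u$ has a good token". Apply it again to the Poisson process of tokens. Each of the two conditions in $\mathcal E$ loses at most a $2\varepsilon$ fraction. ∎

### S.7 Proof of Lemma 7

Adding $u$ changes $\psi$ by at most $\psi(\{u\})$. This is at most $\Psi^*$, because a full discount is affordable. Changing one acceptance probability by $t$ therefore changes the expectation by at most $t\Psi^*$. This proves (3).

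Put $\delta=1/J$. Round each entry $c_u$ of an optimal allocation independently to an adjacent multiple of $\delta$, preserving its mean. Let $\omega$ be a common modulus of continuity for the derivatives of the curves. By the mean value theorem, the overall acceptance probability of $u$ changes by at most $c_u\omega(\delta)$. The expected loss is at most $B_0\omega(\delta)\Psi^*$.

The rounded total has variance at most $\delta B_0$, so its expected excess over $B$ is at most $\sqrt{\delta B_0}$. Remove units of size $\delta$ until the allocation is feasible. By (3), the further expected loss is at most $L(\sqrt{\delta B_0}+\delta)\Psi^*$. Both losses tend to zero with $\delta$. ∎

### S.8 Proof of Theorem 1

Both $I$ and $g$ are monotone and subadditive. For $g$, split an allocation on $N(S\cup S')$ into allocations on $N(S)$ and $N(S')$.

Let $B_0=\varepsilon^{-4}$ and take $J$ from Lemma 7. If $B_2\le B_0$, there are polynomially many grid allocations for stage 2. Comparing them by simulation solves that stage within $1-O(\varepsilon)$. Polynomially many simulations suffice, since spreads are at most $n$ and nonzero optima are at least 1. With Lemma 5, stage 2 thus has ratio $\rho_1-O(\varepsilon)$ for every $B_2\ge1$.

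*Case 1: $B_1\le JB_0$.* Apply Lemma 7 to $g$, with budget bound $JB_0$. Enumerate the first-stage grid allocations and simulate each with the stage-2 algorithm. The best has ratio $\rho_1-O(\varepsilon)$, and $\rho_1>\rho$ by Theorem 4(a).

*Case 2: $B_1>JB_0$ and $B_2\le B_0$.* Find a grid allocation on $N(X)$ of value at least $(1-O(\varepsilon))g(X)$. It uses at most $JB_0$ friends. Recruit one neighbor of each with a full discount. Since $g(X)\ge\mathrm{OPT}$, the ratio is $1-O(\varepsilon)$.

*Case 3: $B_1>JB_0$ and $B_2>B_0$.* Run Algorithm 2. In Step 2, $\sum_ur_u\le\varepsilon^{-3}\le\varepsilon B_1$. As $h_u\ge1$, the first-stage discounts have total mean at most

$$\frac{(1-4\varepsilon)(1+\varepsilon)}{1-\varepsilon}B_1\le(1-2\varepsilon)B_1.$$

Step 2 also ensures both conditions on $b_u$ in Lemma 6. It keeps a $1-4\varepsilon$ fraction of $F$, because $F$ is monotone and concave with $F(0)=0$. Lemmas 3, 5 and 6 give the ratio $\rho-O(\varepsilon)$. Rescale $\varepsilon$. ∎

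### S.9 Proof of Theorem 2

Let $D$ be the multiples of $1/\lceil Ln/\varepsilon\rceil$ in $(0,1]$. By (3), applied to each stage, some strategy with discounts in $D\cup\{0\}$ has value at least $(1-2\varepsilon)\mathrm{OPT}$.

*Stage 2.* Give each friend an independent threshold $\theta_v$ with distribution function $p_v$. Replace $v$ by items $(v,d)$ for $d\in D$, adjacent to the same agents and with $h_{(v,d)}=1/d$. A friend is offered the largest $d$ among her purchased items. Then $R$ contains a seed exactly when

$$\tilde R=\{(v,d):v\in R,\ d\ge\theta_v\}$$

contains a purchased item. Use items and $\tilde R$ in (1) and (2).

In place of Lemma 1(b), purchase an item with parameter $y$ with probability $1-e^{-y}$, at mean cost at most $dy$. The first claim of Lemma 5 follows as before. Taking $y$ to be the indicator vector of an allocation shows $\Gamma(N(S))\ge(1-1/e)(1-\varepsilon)g(S)$.

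*Stage 1.* Replace the first constraint of (1) by

$$\xi_{ud}\ge0,\qquad\sum_{d\in D}\xi_{ud}\le1,\qquad\sum_{u,d}d\,\xi_{ud}\le B_1,\qquad x_u=\sum_dp_u(d)\xi_{ud}.$$

The program remains concave and is solved as before. The strategy above gives a feasible point as in S.3, where $z_{u,(v,d)}$ is the probability that $v$ is assigned to $u$ and offered $d$.

At this point, user $u$ accepts with probability $x_u$. Let $Y_u$ count the purchased items in $\tilde R$ assigned to $u$. The indicator that $\tilde R$ is hit is $\min\{1,\sum_uY_u\}$. So Lemma 2 applies with the family $\{c\}$, whose threshold is $\rho_*$ by Theorem 4(b). The program has value at least $\rho_*(1-2\varepsilon)\mathrm{OPT}$.

For large budgets, scale a solution by $1-4\varepsilon$ and set $r_u=b_u/(\varepsilon^3B_2)$. Offer $u$ a full discount with probability $1-e^{-r_u}$. Otherwise offer $d$ with probability $\xi_{ud}$. The total mean is at most $(1-3\varepsilon)B_1$, and $u$ accepts with probability $1-e^{-r_u}(1-x_u)\ge1-e^{-x_u-r_u}$. Lemma 6 applies to $(x+r,z)$ and gives the ratio $\rho_*-O(\varepsilon)$.

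Cases 1 and 2 of S.8 handle small budgets, now with stage-2 ratio $1-1/e-O(\varepsilon)$. ∎

### S.10 Proof of Lemma 8

We use the Label Cover theorem [17], in its regular form [3]. An instance is a biregular bipartite graph whose edges $ar$ carry maps $f_{ar}$ from left labels to right labels. An edge is satisfied if its map sends the label of $a$ to the label of $r$. For every $\gamma>0$, with alphabets of constant size, it is NP-hard to distinguish fully satisfiable instances from those in which at most a $\gamma$ fraction of the edges can be satisfied.

Fix an integer $q$. An element is a tuple $(r,a_1,\dots,a_q,w)$. Here $r$ is a right vertex, the $a_j$ are neighbors of $r$ with repetition allowed, and $w$ maps right labels to $\{1,\dots,q\}$. For a left vertex $a$ and a label $s$, the set $A_{a,s}$ contains this element if $a_j=a$ and $w(f_{ar}(s))=j$ for some $j$. Let $k$ be the number of left vertices. The sets of a satisfying labeling partition the universe.

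In the NO case, choose any $tk$ sets, with $n_a$ labels chosen at $a$. We claim that the uncovered fraction is at least $e^{-t}-\eta$. We may assume $t\le\ln(1/\eta)$. In a uniform element, each $a_j$ is uniform. So for any $\Delta>0$, some $n_{a_j}$ exceeds $\Delta$ with probability at most $qt/\Delta$.

Fix two positions $j\ne j'$. The probability that both have at most $\Delta$ chosen labels and that their projected lists intersect is at most $\Delta^2\gamma$. To see this, give each left vertex a random chosen label. Independently, give each right vertex the projection of a random chosen label of a random neighbor. Use arbitrary labels for empty lists. The expected satisfied fraction is at least that probability divided by $\Delta^2$.

When the projected lists are disjoint, a uniform $w$ leaves the element uncovered with probability at least $(1-1/q)^{\sum_jn_{a_j}}$. By Jensen's inequality, the uncovered fraction is at least

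$$(1-1/q)^{qt}-qt/\Delta-q^2\Delta^2\gamma.$$

Choosing $q$ large, then $\Delta$ large, then $\gamma$ small proves the claim.

For (4), choose each set $A$ independently with probability $\sigma_A$, and apply the claim and Jensen's inequality. Averaging (4) over copies and applying Jensen's inequality again handles disjoint unions. ∎

### S.11 Proof of Lemma 9

Offer $x_i/h_i$ to each planted user of class $i$. This costs at most $k(M\Lambda_1+m)\le B_1$.

Consider each tuple $(A_1,\dots,A_i)$ of planted users in which $A_1,\dots,A_{i-1}$ refused and $A_i$ accepted. Offer $\min\{1,y_i/h_i'\}$ to $(A_1,\dots,A_i,H)$ for every planted $H$. A follower lies in exactly one planted set of each system. It is therefore influenced with probability $\sum_i\pi_i\Phi(y_i)=W$.

Let $Z_i$ be the fraction of planted class-$i$ users who accept. By (6), the second-stage cost is at most

$$K\Bigl(m+M\sum_i\beta_iy_iZ_i\prod_{j<i}(1-Z_j)\Bigr).$$

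Each $Z_i$ has mean $\varphi_{p_i}(x_i)$ and variance at most $1/(M\alpha_i)$. As $M$ grows, the sum converges in probability to $\Lambda_2$, uniformly over input systems. For large $M$, the cost exceeds $B_2$ with probability at most $\eta$. In that event, make no second-stage offers. ∎

### S.12 Proof of Lemma 10

Fix $S$ and the second-stage allocation chosen for it. Let $s_i$ be the number of class-$i$ agents divided by $k_i$. Define

$$t(A_1,\dots,A_i)=\frac1{\ell_i}\sum_H\Pr[(A_1,\dots,A_i,H)\text{ accepts}].$$

This vanishes unless $A_i\in S$. For $0\le j\le i$, define the following function of $e_1,\dots,e_j$:

$$T_i^j=\frac1{k_{j+1}\cdots k_i}\ \sum_{A_1\ni e_1,\dots,A_j\ni e_j}\ \ \sum_{A_{j+1},\dots,A_i}t(A_1,\dots,A_i).$$

*Step 1: inner coordinates.* Fix $e_1,\dots,e_m$ and a class $i$. Let $\sigma_H$ be the probability that some friend $(A_1,\dots,A_i,H)$ with $e_j\in A_j$ for all $j\le i$ accepts. By the union bound, $\sum_H\sigma_H/\ell_i\le T_i^i$.

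By (4), the probability that class $i$ misses the follower, averaged over $e_i'$, is at least $e^{-T_i^i}-\eta$. Different classes involve independent decisions and independent inner coordinates. All factors lie in $[0,1]$, so the uninfluenced fraction is at least

$$\mathbb E_{e_1,\dots,e_m}\exp\Bigl(-\sum_iT_i^i\Bigr)-m\eta.$$

*Step 2: outer coordinates, from last to first.* Put

$$\Omega_j=\sum_{i\le j}T_i^i+\sum_{i>j}\bigl(\alpha_is_i+\beta_iT_i^j\bigr).$$

We claim that for fixed $e_1,\dots,e_{j-1}$,

$$\mathbb E_{e_j}e^{-\Omega_j}\ge e^{-\Omega_{j-1}}-\eta.\tag{7}$$

The terms of $\Omega_j$ that depend on $e_j$ can be written as

$$T_j^j=\sum_{A\ni e_j}\tau_A,\qquad\sum_{i>j}\beta_iT_i^j=\sum_{A\ni e_j}\tau_A'.$$

Here $A$ ranges over outer system $j$, and the coefficients are nonnegative and independent of $e_j$. They satisfy $\tau_A=0$ for $A\notin S$, and

$$\frac1{k_j}\sum_A\tau_A=T_j^{j-1},\qquad\frac1{k_j}\sum_A\tau_A'=\sum_{i>j}\beta_iT_i^{j-1}.$$

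Let $\sigma_A=1-e^{-\tau_A-\tau_A'}$. By (5),

$$\sigma_A\le(1-e^{-\tau_A})+\tau_A'\le\alpha_j\mathbf 1[A\in S]+\beta_j\tau_A+\tau_A'.$$

Hence $\sum_A\sigma_A/k_j\le\alpha_js_j+\sum_{i\ge j}\beta_iT_i^{j-1}$. Apply (4) and multiply by the remaining factor of $e^{-\Omega_j}$, which is at most 1. This proves (7).

Applying (7) for $j=m,\dots,1$ shows that the uninfluenced fraction is at least $e^{-\Omega_0}-2m\eta$.

*Step 3: budgets.* Use $p(c)\le h_pc$, the definition of $k_i$, and (6). With expectations now over $S$,

$$\sum_i\alpha_i\,\mathbb Es_i\le\frac{B_1}{kM}\le\Lambda_1+2\eta,\qquad\sum_i\beta_iT_i^0\le\frac{B_2}{KM}\le\Lambda_2+2\eta.$$

Thus $\mathbb E\,\Omega_0\le\Lambda+4\eta$. Jensen's inequality gives $\mathbb E\,e^{-\Omega_0}\ge e^{-\Lambda}-4\eta$. ∎

### S.13 Proof of Theorem 3

Choose a chain with ratio below $\rho+\varepsilon/2$. Delete all links with $\pi_i=0$, which changes neither $W$ nor $\Lambda$. Raise any zero $y_i$ slightly, keeping the ratio below $\rho+\varepsilon/2$.

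By Lemmas 9 and 10, $\mathrm{OPT}$ divided by the number of followers is at least $W-\eta$ in the YES case. In the NO case it is at most $1-e^{-\Lambda}+(2m+5)\eta$, counting the other users too. For small $\eta$, the quotient of these bounds is below $\rho+3\varepsilon/4$.

The expected spread of an algorithm can be estimated by simulation. So an algorithm with ratio $\rho+\varepsilon$ would distinguish the two cases with bounded error. ∎

### S.14 Proof of Theorem 4

**(a)** Since $\Phi(y)\le\min\{1,y\}$, we have $\rho_1\ge1-1/e$. In every chain $\pi_i\le x_i$, so

$$\Lambda\ge\sum_i\kappa(\pi_i,\pi_iy_i)=\sum_i\pi_i(1-e^{-y_i})\ge\rho_1W.\tag{8}$$

As $W\le1$, concavity gives $1-e^{-\Lambda}\ge(1-e^{-\rho_1})W$.

The ratio defining $\rho_1$ takes values below 1 and has lower limit at least 1 at both $0$ and $\infty$. So it attains its infimum at some $y>0$. The one-link chain $(p,h_p,y)$ has $W=\Phi(y)$ and $\Lambda=\kappa(h_p,y)<y$. Hence $\rho<\rho_1$.

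**(b)** Here $h_p=1$. The chain $(p,1,1)$ has $W=1$ and $\Lambda=1-1/e$. Combine this with (a).

**(c)** Fix $p\in\mathcal P$ and $0<\delta\le1/2$. Choose $x\in(0,h_p]$ with $q=\varphi_p(x)\ge(1-\delta)x$. Then $q\le x\le2$, and regularity gives

$$\Phi(2)\ge1-(1-q)^{2/x}\ge1-e^{-2(1-\delta)}.$$

Take $m$ links $(p,x,2)$ and put $r_i=(1-q)^{i-1}$, so that $\pi_i=qr_i=r_i-r_{i+1}$. Since $(1-e^{-2r})/r$ is decreasing,

$$\kappa(x,2\pi_i)\le\frac{q(1-e^{-2r_i})}{1-\delta}\le\frac1{1-\delta}\int_{r_{i+1}}^{r_i}\frac{1-e^{-2r}}r\,dr.$$

The integral over $[0,1]$ is $1.3192\ldots$. Letting $m\to\infty$ and then $\delta\to0$ gives $\rho\le(1-e^{-1.32})/(1-e^{-2})<0.848$.

For $p=1-(1-c)^j$ and $y\le j$, we have

$$\varphi_p(y)=1-(1-y/j)^j\le1-e^{-y}+y^2e^{-y}/j\le(1+1/j)(1-e^{-y}).$$

This uses $e^y(1-y/j)^j\ge(1-y^2/j^2)^j\ge1-y^2/j$ and $y^2\le e^y-1$. For $y>j$, the ratio defining $\rho_1$ only increases. Thus $\rho_1\ge j/(j+1)$.

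**(d)** Here $h_p=2$ and $\Phi(y)=y-y^2/4$ on $[0,2]$. The chain with $(x_1,y_1)=(1.2,1.6)$ and $(x_2,y_2)=(2,1)$ has $W=0.9264$ and $\Lambda<0.9623$. Its ratio is below $0.668$.

For the lower bound, take any chain. We may assume $y_i\le2$. Append a link with $(x,y)=(2,0)$, so that $\sum_i\pi_i=1$. Put $w_i=\pi_i/x_i\in[0,1]$. Then

$$\Lambda=\sum_i\pi_i\int_0^{y_i}e^{-w_is}\,ds.$$

Let $t_i=1-x_i/2$ and $a_i=\prod_{j<i}t_j$. Then $\pi_i=a_i^2(1-t_i^2)$ and $w_i=a_i^2(1+t_i)/2$.

We have $(1+t)^2\le1.724(1+t^2+t^4)$. Indeed, after substituting $t^4\ge0.62t^2-0.0961$, the difference is a quadratic with positive leading coefficient and negative discriminant. It follows that $\pi_iw_i^2\le0.431(a_i^6-a_{i+1}^6)$, so $\sum_i\pi_iw_i^2\le0.431$.

Define

$$\Theta(w)=\max_{0\le y\le2}\Bigl[1.38\,\Phi(y)-\int_0^ye^{-ws}\,ds-0.42w^2\Bigr].$$

The $y$-derivative of the bracket is $1.38(1-y/2)-e^{-wy}$. It is concave, positive at 0 and negative at 2, so its unique zero is the maximizer. Evaluating there gives:

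| $w$ | 0 | 0.2 | 0.4 | 0.6 | 0.8 | 1 |
|---|---|---|---|---|---|---|
| maximizer (approx.) | 0.551 | 0.753 | 1.046 | 1.359 | 1.596 | 1.748 |
| $\Theta(w)$, rounded up | 0.105 | 0.128 | 0.145 | 0.158 | 0.154 | 0.113 |

For fixed $y$, the second $w$-derivative of the bracket is at least $-8/3-0.84>-3.51$. Between grid points, the bracket therefore exceeds its chord by at most $3.51\cdot0.2^2/8<0.0176$. Hence $\Theta\le0.1756$ on $[0,1]$.

Averaging with weights $\pi_i$ gives $1.38W-\Lambda\le0.1756+0.42\cdot0.431<0.357$.

Next, $(1-e^{-y})/\Phi(y)$ has its minimum near $y=1.41$, where it equals $\rho_1=0.8279\ldots$. With (8), we obtain

$$\Lambda\ge\max\{0.8278\,W,\ 1.38\,W-0.357\}.$$

The convex function $-\ln(1-0.64W)$ vanishes at $0$, is below $0.538$ at $W=0.65$, and is below $1.022$ at $W=1$. It thus lies under the first line on $[0,0.65]$ and under the second on $[0.65,1]$. Therefore $1-e^{-\Lambda}\ge0.64W$ for every chain. ∎
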